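# Conditional Lower Bounds for Learning Preference Automata from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference deterministic finite automaton (PDFA) represents a partial order over finitely many temporal goals. Rahmani and Fu showed that fitting a smallest PDFA to pairwise comparisons is NP-hard, and that it takes polynomial time when the sample is characteristic. We study how far these results can be improved. Consider comparisons between binary words of length at most $\log_2N$, drawn from a preference with $r$ goals. We show that a smallest consistent PDFA can be found in time $r^{O(N)}$. Under the Exponential Time Hypothesis, time $r^{\Omega(N)}$ is necessary throughout the range $293\le r\le N$, even if every word occurs and 99% of the pairs are compared. For characteristic samples, we show that learning is hard for the class CC of comparator circuits, already with two letters and two goals. Unless $\mathrm{CC}\subseteq\mathrm{NC}$, no learner with polynomially many processors runs in polylogarithmic time, even if it only has to predict one comparison. We also give a parallel learner for characteristic samples whose time is linear in the depth of the target, plus a logarithmic term.

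## 1 Introduction

A robot that plans on behalf of a person needs a model of what that person wants. Such a model is often easier to elicit by comparing behaviors than by scoring them. Rahmani and Fu [1] formalize this task as learning a PDFA, an automaton whose states carry ranks from a partially ordered set. The words of one rank form a temporal goal. Each answer says that two words are indifferent, strictly ordered, or incomparable.

Two results in [1] describe the difficulty of the task. Deciding whether a sample is consistent with a $k$-state PDFA is NP-complete. If the sample is *characteristic*, then a procedure that merges states one after another recovers the target in polynomial time. We ask two questions. (1) On general samples, can a learner do substantially better than exhaustive search? (2) On characteristic samples, can the successive merges be replaced by a fast parallel computation?

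**Related work.** Finding a smallest DFA consistent with labeled words is NP-hard [2, 3] and hard to approximate [4]. Hardness persists for prefixes of a single string [5]. The problem becomes polynomial when every word up to some length is labeled [6], although a small fraction of missing labels restores NP-hardness [3]. The reduction in [1] starts from the DFA problem and needs only two ranks, so it does not show how the cost depends on the number of goals. We use instead the lower bound for graph homomorphism of Cygan et al. [7]. The idea of encoding constraints by maps into a poset is known from Feder and Vardi [8].

The learner of [1] extends the RPNI algorithm of Oncina and García [9]. The closest parallel lower bound is due to Balcázar et al. [10]: learning an $n$-state DFA from queries takes parallel time $\Omega(n/\log n)$. That bound concerns obtaining the data, whereas our learner receives all the data at once. Minimizing a given DFA is in NL [11]. State merging resembles the greedy construction of an independent set, which is P-complete [12]. That result does not apply directly, because a reduction must produce a characteristic sample on both yes- and no-instances. We keep this promise by simulating comparator circuits [13, 14]. We know of no earlier CC-hardness result for automata learning.

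This paper makes the following contributions.

- For binary words of length at most $\log_2N$ and $r$ goals, we solve the consistency problem in time $r^{O(N)}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor for $293\le r\le N$ (Section 3).
- We learn from characteristic samples in parallel time $O(D+\log\sigma)$, where $D$ is the depth of the target and $\sigma$ is the input size (Section 4).
- We prove that learning from characteristic samples is CC-hard, even for two letters and two goals (Section 5).

Section 6 traces the last construction on a small instance, and Section 7 lists open questions.

## 2 Preliminaries

**Notations.** Words over an ordered alphabet $\Sigma$ are ordered first by length and then lexicographically. The empty word is $\epsilon$, and $\mathrm{Pref}(W)$ is the set of prefixes of words in $W$. Logarithms are binary.

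**Definition 1** ([1]). A *PDFA* $\mathcal A=\langle Q,\Sigma,\delta,q_0,O,\succeq,\lambda\rangle$ consists of a complete deterministic transition structure, a finite poset $(O,\succeq)$ of *ranks*, and a surjection $\lambda:Q\to O$. The rank of a word is the rank of the state it reaches. We write $w\sim w'$, $w\succ w'$ or $w\nparallel w'$ if the rank of $w$ is equal to, above, or incomparable with that of $w'$. A PDFA is *canonical* if no PDFA with fewer states defines the same preorder on words.

A *sample* $S$ is a finite set of statements of these three forms, and $W_S$ is the set of words in them. A PDFA is *consistent* with $S$ if it makes all the statements true. The closure $S^\circ$ adds the statements that follow by reflexivity of $\sim$, symmetry of $\sim$ and $\nparallel$, transitivity of $\sim$ and $\succ$, and substitution of indifferent words.

The *shortest prefix* $\mathrm{SP}(q)$ is the least word reaching $q$. The set $\mathrm{SP}(\mathcal A)$ of these words is prefix-closed, and the *depth* of $\mathcal A$ is their maximum length. The *nucleus* is $\mathrm{NU}(\mathcal A)=\{\epsilon\}\cup\mathrm{SP}(\mathcal A)\Sigma$. It contains $\mathrm{SP}(\mathcal A)$.

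**Definition 2** ([1]). A sample $S$ consistent with a canonical PDFA $\mathcal A$ is *characteristic* for $\mathcal A$ if:

- (C1) $\mathrm{NU}(\mathcal A)\subseteq\mathrm{Pref}(W_S)$;
- (C2) whenever $w\in\mathrm{SP}(\mathcal A)$ and $u\in\mathrm{NU}(\mathcal A)$ reach different states, there is a $y$ such that $S^\circ$ declares $wy$ and $uy$ strictly ordered or incomparable;
- (C3) every state is reached by a word of $W_S$;
- (C4) $S^\circ$ contains every indifference and strict preference that holds between words of $W_S$.

> **Decision Problem: MCPDFA**
> *Input:* A sample $S$ and an integer $k$.
> *Output:* Yes if and only if some PDFA with at most $k$ states is consistent with $S$.

MCPDFA-Char is the same problem under the promise that $S$ is characteristic for some PDFA. By (C2), its answer is Yes exactly when that PDFA has at most $k$ states.

ETH states that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm. NC is the class of problems solvable in polylogarithmic time with polynomially many processors.

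A *comparator circuit* has wires that initially carry given bits, and a sequence of gates. Each gate replaces the values $(p,q)$ of two distinct wires by $(p\wedge q,\,p\vee q)$. CC is the class of problems logspace-reducible to finding the final value of a designated wire. It satisfies $\mathrm{NL}\subseteq\mathrm{CC}\subseteq\mathrm P$, has stable marriage as a complete problem, and is conjectured not to be contained in NC [13, 14].

## 3 Hardness of learning from general samples

An *$\ell$-sample* is a sample whose words are binary and have length at most $\ell$. Throughout this section $N=2^\ell$.

Let $\Lambda$ map the words of length at most $\ell$ into a poset. The *residual* of $w$ is the function $z\mapsto\Lambda(wz)$ on words of length at most $\ell-|w|$. The residuals are the states of a PDFA $\mathcal R(\Lambda)$. A letter $c$ takes the residual of $w$ to that of $wc$, or leaves it unchanged if $|w|=\ell$. The rank of a residual is its value at $\epsilon$, and unused ranks are discarded. Thus $\mathcal R(\Lambda)$ gives each word $w$ of length at most $\ell$ the rank $\Lambda(w)$.

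The first lemma is the usual count of residuals, as in [15].

**Lemma 1.** *If $\Lambda$ takes at most $r$ values, with $r\ge2$, then $\mathcal R(\Lambda)$ has $O(N\log r/\log N)$ states, and fewer than $2N$.*

*Proof.* There are $2N-1$ words, which suffices if $r>N^{1/4}$. Otherwise let $t\ge1$ be largest with $r^{2^t}\le\sqrt N$. Then $2^t>\log N/(4\log r)$. Fewer than $2N/2^t$ words have length at most $\ell-t$. The longer words have at most $t\,r^{2^t}\le t\sqrt N$ residuals. ∎

**Theorem 1.** *On $\ell$-samples consistent with some PDFA with at most $r$ ranks, $r\ge2$, a smallest consistent PDFA can be found in time $r^{O(N)}$.*

*Proof.* For $k=1,2,\dots$, try all $k^{2k}$ transition structures. Given one, let $\sqsupseteq$ be the least preorder on states in which $q\sqsupseteq q'$ whenever $S$ declares a word reaching $q$ indifferent or preferred to a word reaching $q'$. The preorder of any consistent ranking contains $\sqsupseteq$. So a consistent ranking exists if and only if $\sqsupseteq$ reverses no strict comparison and relates no pair declared incomparable. In that case its classes serve as ranks.

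This test takes polynomial time. By Lemma 1, the search stops at some $k<2N$ with $k=O(N\log r/\log N)$, and then $k^{2k}=r^{O(N)}$. ∎

For the lower bound we use the following result.

**Proposition 1** (Cygan et al. [7]). *Assume ETH. There is $c_0>0$ such that the following holds for every nondecreasing polynomial-time computable $h$ with $3\le h(n)\le n$ for large $n$. No algorithm decides in time $O(h(n)^{c_0n})$ whether an $n$-vertex graph has a homomorphism to a given graph with at most $h(n)$ vertices.*

Our reduction fixes the ranks of most words so that they use up the whole budget of states. The remaining words may then take their ranks freely from a prescribed poset, but cannot create a new rank.

**Lemma 2.** *Let $G$ be a graph with $n$ vertices, let $H$ be a graph on $\{1,\dots,h\}$, and let $N=2^\ell\ge8\max(n,h)$. In time polynomial in $N$ one can construct an $\ell$-sample $S$ and an integer $k$ such that:*

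1. *every word of length at most $\ell$ occurs in $S$, and apart from $4n$ of these words, every two are compared;*
2. *$S$ is consistent with a PDFA with at most $32h^2+5$ ranks;*
3. *$S$ is consistent with a PDFA with at most $k$ states if and only if $G$ has a homomorphism to $H$.*

*Proof.* Let $P$ be the poset with elements $a_i,b_i,c_i,d_i$ for $1\le i\le h$, whose strict relations are
$$b_i\succ a_i,\qquad b_i\succ d_i,\qquad c_i\succ d_i,\qquad c_j\succ a_i\ \text{ for } ij\in E(H).$$
Add isolated elements to get a poset $P'$ of size $2|P|^2=32h^2$. Let $*$ be one more isolated element.

Choose the largest $t\ge0$ with $|P|^{2^t}\le2^{\ell-1-t}$, and put $L=\ell-1-t$. By maximality,
$$|P|^{2^t}\le2^L<2|P|^{2^{t+1}}\le|P'|^{2^t}.$$
We can therefore assign distinct functions $I_x:\{0,1\}^t\to P'$ to the words $x\in\{0,1\}^L$ so that every function with values in $P$ is used.

There are $N/2$ words $x1y$ with $|x|=L$ and $|y|=t$. Choose $4n$ of them as *variable words* $\hat a_v,\hat b_v,\hat c_v,\hat d_v$, for $v\in V(G)$. All other words of length at most $\ell$ are *fixed*, and we label them as follows:

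- $\Lambda(w)=*$ if $|w|<\ell$;
- $\Lambda(x0y)=I_x(y)$;
- $\Lambda(x1y)=a_1$ if $x1y$ is not a variable word.

The sample compares every two fixed words according to $\Lambda$. It also contains
$$\hat b_v\succ\hat a_v,\qquad \hat b_v\succ\hat d_v,\qquad \hat c_v\succ\hat d_v,\qquad \hat c_u\succ\hat a_v\ \text{ for all adjacent } u,v.$$
Finally, it declares $\hat a_v$ incomparable with every fixed word labeled by some $d_i$. It does the same for $\hat d_v$ and the $a_i$, for $\hat b_v$ and the $c_i$, and for $\hat c_v$ and the $b_i$. Property 1 is immediate.

For property 2, add ranks $a,b,c,d$ with $b$ and $c$ both above $a$ and $d$, and no other relations. Give them to the four kinds of variable words, and take $\mathcal R(\Lambda)$.

To define $k$, let $R$ consist of all words of length at most $L$, together with one representative of each residual of a word $x0y$ with $|x|=L$ and $|y|\le t$. These residuals involve only fixed words. Put $k=|R|$.

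Any two words of $R$ have a common extension that turns them into fixed words with different labels:

- If their lengths differ, append zeros until the longer one has length $\ell$. Only the shorter one then has label $*$.
- If they have the same length, at most $L$, append zeros to get $x\ne x'$ of length $L$. Then append $0y$ with $I_x(y)\ne I_{x'}(y)$.
- If they have the same length, greater than $L$, their residuals differ.

Suppose a PDFA with at most $k$ states is consistent with $S$. The words of $R$ reach $k$ different states, so every rank is the rank of a fixed word. All fixed words are compared, so we may identify these ranks and their order with the labels.

The rank of $\hat a_v$ lies below another rank and differs from every $d_i$. It is therefore $a_{\varphi(v)}$ for some index $\varphi(v)$. Likewise $\hat b_v,\hat c_v,\hat d_v$ have ranks of the forms $b_i,c_i,d_i$. The first three displayed comparisons force all four indices to equal $\varphi(v)$. The fourth says that $\varphi$ is a homomorphism.

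Conversely, given a homomorphism $\varphi$, label the variable words of $v$ by $a_{\varphi(v)},b_{\varphi(v)},c_{\varphi(v)},d_{\varphi(v)}$. Then $\mathcal R(\Lambda)$ is consistent with $S$. Each function $y\mapsto\Lambda(x1y)$ has values in $P$, so it equals some $I_{x'}$. Hence every residual is the residual of a word in $R$, and there are at most $k$ states. ∎

**Theorem 2.** *Assume ETH and fix $0<\eta\le1$. There is $c>0$ such that the following holds for every nondecreasing polynomial-time computable $r$ with $293\le r(N)\le\max(293,N)$. No algorithm solves MCPDFA in time $O(r(N)^{cN})$ on the $\ell$-samples that*

- *are consistent with a PDFA with at most $r(N)$ ranks,*
- *contain every word of length at most $\ell$, and*
- *compare at least a $1-\eta$ fraction of the pairs of these words.*

*Proof.* Given $n$, let $N$ be the least power of two with $N\ge8n/\eta$. Put
$$h(n)=\Big\lfloor\sqrt{(r(N)-5)/32}\Big\rfloor .$$
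This function is nondecreasing, and $3\le h(n)\le n$ for large $n$. Also
$$32h^2+5\le r(N)<32(h+1)^2+5\le h^6 .$$

Take an instance from Proposition 1, pad $H$ with isolated vertices to size $h$, and apply Lemma 2. The fraction of uncompared pairs is at most $8n/(2N-1)\le\eta$. Since $N<16n/\eta$, we have $r(N)^{cN}\le h^{96cn/\eta}$. An algorithm with $c=c_0\eta/100$ would contradict Proposition 1. ∎

The third condition cannot be strengthened to all pairs. The ranks of all the words would then be known, and the polynomial-time algorithm of [6] would apply. Positive and negative examples correspond to $r=2$, where Theorem 1 gives time $2^{O(N)}$. Under ETH, general comparisons between the same words require time $2^{\Omega(N\log N)}$.

## 4 Algorithm description

Let $S$ be characteristic for $\mathcal A$. By (C4), two words of $W_S$ have the same rank exactly when a chain of indifference statements connects them. Borrowing a term from [16], call $u$ and $w$ *apart* if, for some $y$, the words $uy$ and $wy$ lie in $W_S$ and have different ranks.

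**Lemma 3.** *A nucleus word is a shortest prefix if and only if it is apart from all smaller nucleus words. Every nucleus word fails to be apart from exactly one shortest prefix, namely that of its own state.*

*Proof.* Words that reach the same state are not apart. A shortest prefix and a nucleus word that reach different states are apart, by (C2). A word is a shortest prefix exactly when no smaller word reaches its state, and all shortest prefixes lie in the nucleus. ∎

This gives the following algorithm.

1. Compute the indifference classes of $W_S$ and the apartness relation on $\mathrm{Pref}(W_S)$.
2. Select $\epsilon$. In round $i=1,2,\dots$, the known nucleus consists of $\epsilon$ and the one-letter extensions of the selected words. Simultaneously select all its words of length $i$ that are apart from all its smaller words. Stop when a round selects nothing.
3. Take the selected words as states. On letter $c$, send $w$ to the selected word that is not apart from $wc$.
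4. Run the sample words to assign ranks to states. Order the ranks by the reflexive transitive closure of the strict comparisons.

**Theorem 3.** *Let $S$ be a sample of size $\sigma$ that is characteristic for a PDFA $\mathcal A$ of depth $D$. The algorithm returns $\mathcal A$, up to isomorphism, in time $O(D+\log\sigma)$ on a concurrent-write PRAM with polynomially many processors. Moreover $D\le\sqrt{2m}$, where $m=\sum_{w\in W_S}|w|$.*

*Proof.* By (C1), Lemma 3 and induction, round $i$ selects exactly the shortest prefixes of length $i$. Lemma 3 justifies step 3, and (C3) and (C4) justify step 4. Each of the $D+1$ rounds takes constant time. The other steps consist of comparing words, computing transitive closures and composing transition functions, which take time $O(\log\sigma)$.

There are shortest prefixes of each length $1,\dots,D$. By (C3), their states are reached by distinct sample words of at least these lengths. So $m\ge D(D+1)/2$. ∎

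Targets of polylogarithmic depth can therefore be learned in NC. The next section shows that this restriction cannot be removed unless $\mathrm{CC}\subseteq\mathrm{NC}$.

## 5 Hardness of identification from characteristic samples

It is convenient to work with DFAs. A *table* $\tau$ is a finite partial map from words to $\{0,1\}$. Two words $u,w$ are *apart in $\tau$* if $\tau(uy)$ and $\tau(wy)$ are defined and different for some $y$.

**Definition 3.** A table $\tau$ that agrees with a DFA $\mathcal D$ is *characteristic* for $\mathcal D$ if:

- (T1) $\mathrm{NU}(\mathcal D)\subseteq\mathrm{Pref}(\mathrm{dom}\,\tau)$;
- (T2) a shortest prefix and a nucleus word that reach different states are apart in $\tau$;
- (T3) every state is reached by a word of $\mathrm{dom}\,\tau$.

If both labels occur, we may view $\mathcal D$ as a PDFA with ranks $1\succ0$. It is canonical by (T2) and (T3). Comparing every two words of $\mathrm{dom}\,\tau$ then gives a characteristic sample for it.

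The argument has three parts.

- Lemma 4 turns a comparator circuit into a network of NOR gates.
- Lemmas 5 and 6 build a table that is characteristic for a DFA determined by the values in the network. The table is built without evaluating the network.
- Lemma 7 reduces the alphabet to two letters.

### 5.1 The network

We build a directed graph on vertices $1,\dots,K$, numbered in order of creation. A vertex is *on* if none of its in-neighbors is on, and *off* otherwise.

A wire with initial bit 1 is represented by a new vertex without in-neighbors. A wire with initial bit 0 is represented by the head of a new edge between two new vertices.

For a gate whose wires are currently represented by $p$ and $q$, create five consecutive vertices:

| Vertex | In-neighbors | On exactly when |
|---|---|---|
| $\gamma_1$ | $p$ | $\neg p$ |
| $\gamma_2$ | $q,\gamma_1$ | $p\wedge\neg q$ |
| $\gamma_3$ | $q,\gamma_2$ | $\neg p\wedge\neg q$ |
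| $\gamma_4$ | $\gamma_1,\gamma_2$ | $p\wedge q$ |
| $\gamma_5$ | $\gamma_3$ | $p\vee q$ |

From then on, $\gamma_4$ and $\gamma_5$ represent the two wires. At the end, create vertex $K$. Its only in-neighbor is the vertex $o$ that represents the designated wire.

Exactly one of the initial vertices of each wire is on, and exactly two vertices of each gate are on. Let $\nu$ be the number of wires plus twice the number of gates. Then $\nu$ vertices are on if the circuit outputs 1, and $\nu+1$ are on otherwise.

Put $M=16K^2$ and $E=K+M$. Let $\mathrm{succ}(u)$ be the least out-neighbor of $u$, or $K+1$ if there is none. Define
$$F(u)=\{u\}\cup\{\mathrm{succ}(u),\dots,E\}.$$
Write $\mathrm{In}[v]$ for the set consisting of $v$ and its in-neighbors. Call $u$ *visible to* $v$ if $u\in F(z)$ for some $z\in\mathrm{In}[v]$.

**Lemma 4.**

1. *If $z\in\mathrm{In}[v]$, then $F(v)\subseteq F(z)$.*
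2. *If $u<v$ is visible to $v$, then either $u\to v$ is an edge or $(u,v)=(\gamma_3,\gamma_4)$ for some gate.*

*Proof.* For an edge $z\to v$ we have $\mathrm{succ}(z)\le v$ and $F(v)\subseteq\{v,\dots,E\}$. This gives part 1.

For part 2, suppose $u\to v$ is not an edge. Then $\mathrm{succ}(z)\le u<v$ for some in-neighbor $z$ of $v$, so $v$ is not the least out-neighbor of $z$. The only such edges $z\to v$ are $q\to\gamma_3$, $\gamma_1\to\gamma_4$ and $\gamma_2\to\gamma_4$. They leave only $u=\gamma_2$ or $(u,v)=(\gamma_3,\gamma_4)$. But $\gamma_2$ is an in-neighbor of both $\gamma_3$ and $\gamma_4$. ∎

### 5.2 The target and the table

For each $F\subseteq\{1,\dots,E\}$ we define a DFA $\mathcal T_F$. Its states, called *types*, do not depend on $F$. They are:

- a *spine* $s_0,\dots,s_{6K}$, with $s_0$ initial;
- a *hub*, and *flags* $f_1,\dots,f_E$;
- a *door* $d_{zv}$ for each edge $z\to v$;
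- two states $\mathsf{yes}$ and $\mathsf{no}$.

Only $\mathsf{yes}$ is accepting. The doors $d_{zv}$ with a given $v$ are the *doors of $v$*. There are at most two, and we order them by $z$.

The letters are $\mathsf n$, $\mathsf g_1,\dots,\mathsf g_E$, and one letter $\mathsf a_\theta$ for each type $\theta$, in any fixed order. The transitions are as follows.

- The letter $\mathsf n$ takes $s_j$ to $s_{j+1}$ for $j<6K$. It takes a door of $v$ to the next door of $v$, or to the hub if there is none. It takes the hub and every flag to the hub.
- For $1\le v\le K$, the letter $\mathsf g_1$ takes $s_{6v}$ to the first door of $v$, or to the hub if $v$ has no door.
- At the hub, $\mathsf g_e$ leads to $f_e$ if $e\in F$, and loops otherwise.
- For each edge $z\to v$, the letter $\mathsf g_v$ takes $f_z$ to $d_{zv}$.
- The letter $\mathsf a_\theta$ takes $\theta$ to $\mathsf{yes}$.
- All other transitions lead to $\mathsf{no}$.

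A word *enters $v$* if it begins with $\alpha_v=\mathsf n^{6v}\mathsf g_1$. A word that enters no vertex has the same run in every $\mathcal T_F$.

**The target.** The DFA $\mathcal D$ has one copy of the spine, $\mathsf{yes}$ and $\mathsf{no}$. For each vertex $u$ that is on, it has a *core* $\mathcal C_u$. This is a copy of the hub, flags and doors that are reachable from the hub in $\mathcal T_{F(u)}$, with their transitions. Note that
$$\mathcal C_u\text{ contains a copy of }d_{zv}\ \Longrightarrow\ u\le z. \tag{1}$$
Indeed, such a door is reached through a flag $f_{z'}$ with $z'\in F(u)$ and $z'\le z$.

The word $\alpha_v$, continued by letters $\mathsf n$, leads through the doors of $v$ as follows.

- If $v$ is on, it passes through private copies of all the doors of $v$ and arrives at the hub of $\mathcal C_v$. Put $\kappa(v)=v$.
- If $v$ is off, let $\kappa(v)$ be its least in-neighbor that is on. It passes through private copies of the doors $d_{zv}$ with $z<\kappa(v)$, and arrives at the copy of $d_{\kappa(v)v}$ in $\mathcal C_{\kappa(v)}$.

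On other letters, private doors behave as their types do. Thus a word that enters $v$ has the same sequence of types in $\mathcal D$ as in $\mathcal T_{F(\kappa(v))}$.

**The table.** Consider the words $\mathsf n^jx$ with $j\le6K$ and $|x|\le11$. If such a word enters no vertex, $\tau$ records whether the automata $\mathcal T_F$ accept it. If it enters $v$, then $\tau$ records the answer provided that all $\mathcal T_{F(z)}$ with $z\in\mathrm{In}[v]$ agree on it. Otherwise the word is omitted.

Since $\kappa(v)\in\mathrm{In}[v]$, the table agrees with $\mathcal D$. It is computable in logarithmic space, because its definition does not refer to which vertices are on.

Call a word *safe* if it enters no vertex, or if it enters $v$ and has the same run in all $\mathcal T_{F(z)}$ with $z\in\mathrm{In}[v]$.

**Lemma 5.**

1. *Every nucleus word of $\mathcal D$ has the form $\mathsf n^jx$ with $j\le6K$ and $|x|\le7$.*
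2. *Shortest prefixes are safe. The only unsafe nucleus words have the form $w\mathsf g_e$, where $w$ is the shortest prefix of the hub of a core $\mathcal C_v$ and $e\notin F(v)$.*
3. *A nucleus word whose type is the hub, a flag or a door is of one of two kinds. A* core word *enters a vertex $v$ that is on and ends in $\mathcal C_v$. An* entrance word *is $\alpha_v$ or $\alpha_v\mathsf n$, of some type $d_{zv}$, where no in-neighbor of $v$ smaller than $z$ is on.*

*Proof.* The shortest prefixes of $\mathsf{yes}$ and $\mathsf{no}$ have length one, and that of $s_j$ is $\mathsf n^j$. A private door of $v$ is reached only by $\alpha_v$ or by $\alpha_v\mathsf n$.

Every state of $\mathcal C_u$ is reached within five letters after $\alpha_u$: at most two to the hub, one to a flag, and at most two to a door. A word that reaches $\mathcal C_u$ without entering $u$ enters some $v>u$, so its length is at least $|\alpha_u|+6$. Hence the shortest prefixes of the states of $\mathcal C_u$ enter $u$. Appending one letter gives parts 1 and 3.

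A shortest prefix that enters an off vertex ends at a private door, so it never visits a hub. One that enters an on vertex $v$ repeats no state, so it reads $\mathsf g_e$ at the hub only when $e\in F(v)$. By Lemma 4(1), both kinds are safe. One further letter can make the word unsafe only in the way stated in part 2. ∎

**Lemma 6.** *The table $\tau$ is characteristic for $\mathcal D$.*

*Proof.* We append at most four letters to nucleus words, so the length restriction in $\tau$ is always met.

Safe nucleus words lie in $\mathrm{dom}\,\tau$, which gives (T3). An unsafe nucleus word $w\mathsf g_e$ ends at the hub or at $f_e$ in every relevant $\mathcal T_{F(z)}$. So $\tau(w\mathsf g_e\mathsf a_\theta)=0$ for all other types $\theta$. This gives (T1).

For (T2), we first prove a separation rule. Let $x$ be a core or entrance word that enters $v$. The word $x\mathsf{nn}$ ends at the hub in all $\mathcal T_{F(z)}$ with $z\in\mathrm{In}[v]$. Therefore $x\,\mathsf{nn}\,\mathsf g_e\mathsf a_{f_e}$ has label 1 if $e\in F(v)$, and label 0 if $e$ is not visible to $v$. Taking $e=u$ gives:

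> $(\dagger)$ Core or entrance words that enter $u$ and $v$, respectively, are apart whenever $u$ is not visible to $v$.

Two vertices that are both on are not joined by an edge, and are not the pair $\gamma_3,\gamma_4$ of a gate. By Lemma 4(2) and $(\dagger)$, core words of different cores are apart.

Now let a shortest prefix $w$ and a nucleus word $x$ reach different states. Let $\theta$ be the type of $w$.

*Case 1: $x$ has a different type.* We have $\tau(w\mathsf a_\theta)=1$. We also have $\tau(x\mathsf a_\theta)=0$, unless $x$ is an unsafe word ending in $\mathsf g_e$ and $\theta=f_e$. In that case the core of $x$ has no flag $f_e$. So $w$ and $x$ are core words of different cores, and they are apart.

*Case 2: $x$ also has type $\theta$.* The spine types, $\mathsf{yes}$ and $\mathsf{no}$ occur only once in $\mathcal D$, so both words are core or entrance words. Two entrance words of the same type are equal. Two core words of the same type that reach different states belong to different cores, and are apart.

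It remains to treat an entrance word of type $d_{zv}$ and a core word that reaches the copy of $d_{zv}$ in some core $\mathcal C_u$. By (1), $u\le z<v$.

Suppose $u\to v$ is an edge. Since $u$ is on and no in-neighbor of $v$ smaller than $z$ is on, we get $u=z=\kappa(v)$. The two words then reach the same state, a contradiction.

Also $(u,v)\ne(\gamma_3,\gamma_4)$, because both in-neighbors of $\gamma_4$ are smaller than $\gamma_3$. By Lemma 4(2), $u$ is not visible to $v$, and $(\dagger)$ applies. ∎

### 5.3 Two letters

**Lemma 7.** *Let $\tau$ be characteristic for an $n$-state DFA $\mathcal D$ over the alphabet $\{1,\dots,g\}$, and put $T=2g+4$. From $\tau$ and $g$ alone one can compute, in logarithmic space, a table $\tau'$ that is characteristic for a binary DFA $\mathcal D'$ with exactly $(g+1)Tn$ states. The DFA $\mathcal D'$ accepts $\epsilon$ and rejects $0$. There is a logspace-computable encoding such that $\mathcal D'$ accepts $\mathrm{code}(w)0^{T-1}$ exactly when $\mathcal D$ accepts $w$.*

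*Proof.* Put $b=T/2=g+2$. A state of $\mathcal D'$ is a triple $(q,j,i)$, consisting of a state $q$ of $\mathcal D$, a register $j\in\{0,\dots,g\}$ and a clock $i\in\{0,\dots,T-1\}$. The initial state is $(q_0,0,0)$.

Every bit advances the clock modulo $T$. The bit 1 has two further effects:

- when read at clock $i<g$, it sets the register to $g-i$;
- when read at clock $T-1$ with $j\ne0$, it *commits* $j$, replacing $(q,j)$ by $(\delta(q,j),0)$.

A state is accepting if $i=0$, or if $j\ne0$ and $i=b+j$, or if $i=T-1$ and $q$ is accepting.

Let $\mathrm{dec}(x)$ be the sequence of letters committed while reading $x$. It does not depend on $\mathcal D$. Let $\mathrm{code}(c)$ be the block of length $T$ with ones exactly at positions $g-c$ and $T-1$, counted from zero. Extend this to words by concatenation. The encoding preserves the order of words, and it has the stated acceptance property.

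We next determine the shortest prefixes. A word $x$ reaching $(q,0,0)$ consists of whole blocks, with at most one commit in each. So $|x|\ge T|\mathrm{SP}(q)|$. If equality holds, every block commits, and a block that commits $c$ contains both ones of $\mathrm{code}(c)$. Hence $x\ge\mathrm{code}(\mathrm{dec}(x))\ge\mathrm{code}(\mathrm{SP}(q))$. Thus $\mathrm{SP}(q,0,0)=\mathrm{code}(\mathrm{SP}(q))$.

Split any shortest prefix after its last commit, or at the start if it has none. By prefix-closure, the first part is $\mathrm{code}(u)$ for some $u\in\mathrm{SP}(\mathcal D)$. The second part has at most one 1, since all ones except the last write to the register could be replaced by zeros. It has no $T$ consecutive zeros, since no state repeats.

Let $V$ be the set of binary words of length at most $2T$ with at most two ones. It follows that each nucleus word of $\mathcal D'$ has the form $\mathrm{code}(u)v$ with $u\in\mathrm{SP}(\mathcal D)$ and $v\in V$. Nucleus words decode to nucleus words, and shortest prefixes decode to shortest prefixes.

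To define $\tau'$, consider all words
$$x=\mathrm{code}(u)\,v\,0^i\,\mathrm{code}(y)\,0^{i'},\qquad v\in V,\quad 0\le i,i'<T,$$
where $u$ is a prefix and $y$ a suffix of a common word of $\mathrm{dom}\,\tau$. Keep $x$ if its final clock is not $T-1$, or if $\mathrm{dec}(x)\in\mathrm{dom}\,\tau$. In both cases its label in $\mathcal D'$ is determined by $x$ and $\tau$. These polynomially many words and their labels can be listed in logarithmic space.

For (T1), pad a nucleus word with zeros until its clock is 0.

For (T3), given $(q,j,i)$, choose $u\in\mathrm{dom}\,\tau$ reaching $q$. Append to $\mathrm{code}(u)$ a word of length $T+i$ that has a single 1 at position $g-j$ if $j\ne0$, and no 1 otherwise.

For (T2), take a shortest prefix and a nucleus word that reach different states.

- If their clocks differ, append zeros until one clock is 0 and the other lies in $\{1,\dots,b\}$. The labels are 1 and 0.
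- If their clocks agree and their registers are $j<j'$, append zeros until the clock is $b+j'$. The labels are 0 and 1.
- Otherwise their decodings reach different states of $\mathcal D$, so some suffix $y$ separates the decodings in $\tau$. Append zeros until the clock is 0, and then append $\mathrm{code}(y)0^{T-1}$. ∎

**Theorem 4.** *Given a comparator circuit with its input, one can compute in logarithmic space a binary sample $S$, an integer $k$ and a word $w$ with the following properties. The sample is characteristic for a canonical PDFA $\mathcal A$ with two comparable ranks, and it compares every two of its words. Moreover, the following are equivalent:*

1. *the circuit outputs 1;*
2. *some PDFA with at most $k$ states is consistent with $S$;*
3. *$w\sim\epsilon$ in $\mathcal A$.*

*In particular, MCPDFA-Char is CC-hard.*

*Proof.* Apply Lemma 7 to the table of Lemma 6. Let $\mathcal A$ be $\mathcal D'$ with ranks $1\succ0$, and let $S$ compare all words of $\tau'$.

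Each core of $\mathcal D$ contains the $M$ flags $f_{K+1},\dots,f_E$. The number of remaining states of $\mathcal D$ is at most
$$2+(6K+1)+2K+K(3K+1)<M .$$
There are $\nu$ cores if the circuit outputs 1, and $\nu+1$ otherwise. So the circuit outputs 1 exactly when $\mathcal D$ has fewer than $(\nu+1)M$ states. The choice $k=(g+1)T\big((\nu+1)M-1\big)$, with $g$ the alphabet size of $\mathcal D$, makes statements 1 and 2 equivalent.

If $o$ is on, then $\kappa(K)=o$ and $o\in F(o)$. If $o$ is off, then $\kappa(K)=K$ and $o\notin F(K)$. Hence $\mathcal D$ accepts $x=\alpha_K\,\mathsf{nn}\,\mathsf g_o\mathsf a_{f_o}$ exactly when the circuit outputs 1. Take $w=\mathrm{code}(x)0^{T-1}$. ∎

**Corollary 1.** *Unless $\mathrm{CC}\subseteq\mathrm{NC}$, no NC algorithm performs any of the following tasks on all characteristic samples, even with two letters and two ranks: solving MCPDFA-Char, returning a PDFA equivalent to the target, or deciding how the target compares two given words.*

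*Proof.* The first and third claims follow from Theorem 4. The second reduces to the third, because a given PDFA can be run on a word in NC. ∎

The third claim does not depend on how the learner represents its hypothesis. Since $\tau'$ is a set of positive and negative examples, the same lower bounds hold for identifying DFAs from tables that satisfy Definition 3.

## 6 Case study

Take one gate with inputs $(1,0)$, and designate its AND output. Vertex 1 represents the first wire, and the edge $2\to3$ creates the second. The gate occupies vertices $4,\dots,8$, with $o=7$ and $K=9$.

The vertices that are on are $1,2,5,8,9$, so $\mathcal D$ has five cores. The word $\alpha_3$ leads directly into $\mathcal C_2$, and $\alpha_4$ leads directly into $\mathcal C_1$. The words $\alpha_6$ and $\alpha_7$ each reach a private door, from which $\mathsf n$ leads into $\mathcal C_5$.

The table says about vertex 4 only what is true of both $\mathcal T_{F(4)}$ and $\mathcal T_{F(1)}$. The learner merges $\alpha_4$ into $\mathcal C_1$, so no core $\mathcal C_4$ is created. Consequently no core can absorb the entrance of vertex 5, and $\mathcal C_5$ is created. That core then absorbs the entrances of vertices 6 and 7. The learner thus evaluates the gate as it merges states. Since $\nu=4$, the presence of five cores reports the output $1\wedge0=0$.

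## 7 Conclusions and future work

We have given conditional limits on both parts of [1]. On general samples of binary words of length at most $\log N$, exhaustive search has the optimal exponent $\Theta(N\log r)$ under ETH, for $293\le r\le N$ goals. On characteristic samples, the polynomial-time guarantee cannot be improved to NC unless $\mathrm{CC}\subseteq\mathrm{NC}$, although shallow targets can be learned quickly in parallel.

Two questions remain. Theorem 2 uses incomparability statements and does not cover very small $r$, so the exact cost of learning total preorders is open. Theorem 4 and [1] place MCPDFA-Char between CC and P, and we do not know whether it lies in CC or is P-complete.
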